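# On the Age of Information with Packet Management but Without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates arrive as a Poisson process at a non-preemptive server with one waiting place. The source may discard packets, but it has no clock and sees only the order of arrivals and service completions. For exponential service, we find an age-optimal policy of this kind at every load. Among clockless policies, packet replacement minimizes the *average age* exactly when the load is at most $0.8294\ldots$, and it always minimizes the *average peak age*. We then limit the number of states of the policy. For exponential service and an unrestricted arrival rate, a pair of randomized counters is optimal. For service times with a finite second moment and a continuous positive density, we find the exact first-order loss relative to a source that has a clock and samples at will. Finally, with an unrestricted arrival rate, $m$ idle states and at least $m+1$ busy states, the worst-case loss over service laws with a finite second moment is exactly a factor $\sqrt{1+1/m}$.

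## I. Introduction

A source that produces samples faster than its link can carry them has to choose which ones to send. Costa, Codreanu and Ephremides [1] analyzed three rules for this choice, with arrival rate $\lambda$ and exponential service of rate $\mu$:

- **(i)** blocking while the server is busy (M/M/1/1);
- **(ii)** blocking with one waiting place (M/M/1/2);
- **(iii)** one waiting place, whose packet is replaced by each new arrival (M/M/1/2\*).

Under (i) and (iii), the average age tends to $2/\mu$ as $\lambda\to\infty$. A source that samples at will and times its transmissions can reach about $1.9012/\mu$ [3].

The three rules never read a time stamp or set a timer. Each is a machine with two or three states that reacts to arrivals and completions. We ask how well any policy of this kind can do, and how the answer depends on its number of states. Such a policy can keep time only by counting random events, so both the arrival rate and the memory limit its accuracy.

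We obtain four results, all for Poisson arrivals, non-preemptive service and one waiting place.

1. For exponential service and unlimited memory, an optimal clockless policy counts events (Theorem 1). After a long service it acts like (iii). After a shorter one it acts like (i), or skips some arrivals. Rule (iii) is optimal exactly when $\rho=\lambda/\mu$ satisfies $2\rho^3+\rho^2\le\rho+1$. Rules (i) and (ii) are never optimal.
2. For exponential service, an unrestricted arrival rate and any given numbers of states, no policy improves on a pair of counters (Theorem 2). The three states of rule (iii) already suffice to approach $1.9666/\mu$.
3. For service times with a finite second moment and a continuous positive density, we find the exact first-order loss as the arrival rate and the memory grow (Theorem 3).
4. For an unrestricted arrival rate, $m$ idle states and at least $m+1$ busy states, the worst-case ratio to the optimum with a clock is $\sqrt{1+1/m}$ (Theorem 4).

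### A. Related Work

Age distributions for fixed rules with general service times are derived in [4], [5]. The benefit of waiting before sampling was found by Yates [2] and by Sun et al. [3], whose optimum is our benchmark. For random arrivals, deadlines are studied in [6] and waiting before service in [7]. These schemes use timers. Probabilistic and timed preemption are compared in [8]. We know of no earlier optimization of age over all clockless policies, or over all policies with a given number of states.

Our lower bounds start from the martingale argument of Aldous and Shepp [9], who showed that the Erlang law is the least variable phase-type law of its order. O'Cinneide [10] extended this to convex order, and Telek [11] treated discrete time. Lemma 1 refines the argument of [9]. Those results concern a chain that *produces* a delay. Our policies must also *measure* one, which is the subject of Lemmas 2 and 3. We also use the standard time reversal of phase-type laws, and the idea of a point density from quantization theory [12].

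### B. Organization

Section II defines the policies and Section III the metrics. Section IV proves the four results in separate subsections. Section V gives numerical values, and Section VI concludes.

## II. Problem Statement and System Model

Fresh packets arrive as a Poisson process of rate $\lambda$ at an initially empty system with one server and one waiting place. Service is non-preemptive. The service times are independent of the arrivals and are i.i.d. copies of a variable $S>0$, with mean $\bar s$ and $\mathbb E S^2<\infty$.

The only control is discarding. An arriving packet may be discarded, sent to the server if it is idle, or stored if the server is busy. Storing a packet discards the one already stored. At a completion, a stored packet either enters service or is discarded. Arrivals and completions are called *events*.

**Definition 1 (Clockless Policy).** A policy is *clockless* if it acts only at events, and its decisions depend only on the sequence of event types so far and on independent random bits.

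**Definition 2 (Finite-State Policy).** An *$(\ell,m)$-policy* has at most $\ell$ states in which the server is busy and at most $m$ in which it is idle. The state determines whether a packet is stored. At each event, the action and the next state are drawn from a law that depends only on the current state and the event type.

Rule (i) is a $(1,1)$-policy, and rules (ii) and (iii) are $(2,1)$-policies.

During a service, the state of an $(\ell,m)$-policy is a continuous-time Markov chain with total jump rates at most $\lambda$, independent of the service time. An idle period is the absorption time of another such chain.

We index only transmitted packets. Packet $k$ waits for a time $W_k$ and is served for a time $S_k$. The server then stays idle for a time $Z_k\ge0$. We write $X_k=S_k+Z_k$.

## III. Metrics for Age of Information

### A. Average Age

The *age* is the time since the generation of the last delivered packet. It equals $W_k+S_k$ just after delivery $k$, and then grows for a time $Y_{k+1}=Z_k+S_{k+1}$. The area under the age curve in this period is $(W_k+S_k)Y_{k+1}+Y_{k+1}^2/2$.

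As in [3], the *average age* is the upper limit of the expected area divided by the expected duration. Since $S_{k+1}$ is independent of the past,

$$
\Delta=\bar s+\limsup_{k\to\infty}\frac{\sum_{i\le k}\mathbb E\big[X_i^2/2+W_i(Z_i+\bar s)\big]}{\sum_{i\le k}\mathbb E X_i}. \tag{1}
$$

We set $\Delta=\infty$ if some $\mathbb E Z_i^2$ is infinite. For the regenerative policies constructed below, (1) is the usual time average.

Under a finite-state policy with $\Delta<\infty$, the states at the starts of services form a finite Markov chain. The Cesàro limit of its laws is invariant. Hence (1) is a ratio of expectations for one stationary cycle, and we drop the indices.

Let $\Delta(\lambda,\ell,m)$ be the infimum of $\Delta$ over $(\ell,m)$-policies, and let $\Delta(\ell,m)=\inf_\lambda\Delta(\lambda,\ell,m)$.

### B. Peak Age

The *peak age* [1] before delivery $k+1$ is $A_{k+1}=W_k+S_k+Z_k+S_{k+1}$. The *average peak age* is the upper Cesàro limit of $\mathbb E A_k$.

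### C. The Benchmark with a Clock

Let $\beta>0$ be the unique solution of $\beta^2=\mathbb E(S-\beta)_+^2$, and put

$$
Z^*=(\beta-S)_+,\qquad \bar x=\mathbb E\max(S,\beta),\qquad \Delta^*=\bar s+\beta .
$$

A source that has a clock and samples at will attains its optimum $\Delta^*$ by idling for $Z^*$ [3]. We have

$$(X-\beta)^2-(S-\beta)_+^2=(Z-Z^*)^2+2Z(S-\beta)_+ .$$

With (1), this gives for every finite-state policy

$$
2\,\mathbb E X\,(\Delta-\Delta^*)=\mathbb E(Z-Z^*)^2+2\,\mathbb E[Z(S-\beta)_+]+2\,\mathbb E[W(Z+\bar s)]. \tag{2}
$$

## IV. Characterizing the Optimal Age for Selected Classes of Policies

In Subsections A and B, service is exponential and we take $\mu=1$, so that $\rho=\lambda$.

### A. Exponential Service and Unlimited Memory

#### 1) Preliminary Calculations

Put $q=1/(1+\lambda)$ and $p=1-q$. Given the event types and the random bits, the intervals between events are independent exponential variables. Their mean is $q$ while the server is busy and $1/\lambda$ while it is idle.

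Let $e_k$ be the number of such intervals that packet $k$ spends waiting. Let $N_k$ be the number of arrivals during its service. This number is independent of the past, with $\mathbb P(N_k=l)=qp^l$. At delivery, the packet is $i_k=e_k+N_k+1$ intervals old.

Let $j_k$ be the number of arrivals until the next service starts. If $j_k\ge1$, then $e_{k+1}=0$. If $j_k=0$, a stored packet is sent, and $1\le e_{k+1}\le N_k$. For every real $\gamma$,

$$
\mathbb E\big[X_k^2/2+W_k(Z_k+1)-\gamma X_k\big]=\mathbb E\big[1-\gamma+qe_k+C(i_k,j_k)\big], \tag{3}
$$

where

$$
C(i,j)=\frac{(iq-\gamma)j}{\lambda}+\frac{j(j+1)}{2\lambda^2}.
$$

The minimum $c(i)=\min_{j\ge1}C(i,j)$ is attained at

$$
j(i)=\max\{1,\lfloor\lambda(\gamma-iq)\rfloor\}.
$$

The function $c$ increases strictly to infinity. For real $h$, define

$$
v(e)=1-\gamma+qe+q\,c(e+1)+\sum_{l\ge1}qp^l\min\{c(e+l+1),h\}.
$$

The equations

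$$
v(0)=0,\qquad v(1)=h \tag{4}
$$

have a unique solution $(\gamma,h)$. Indeed, for fixed $\gamma$, the map $h\mapsto v(1)$ is a nondecreasing contraction. Its fixed point is continuous and nonincreasing in $\gamma$. At this fixed point, $v(0)$ is continuous and strictly decreasing in $\gamma$. It is positive at $\gamma=0$ and tends to $-\infty$.

#### 2) Average Age

**Theorem 1.** *Let service be exponential with rate 1, let $(\gamma,h)$ solve (4), and let $i^*=\min\{i\ge1:c(i)\ge h\}$. The least average age of a clockless policy is $1+\gamma$. It is attained by the following deterministic finite-state policy.*

- *During a service, keep the newest arrival.*
- *At completion $k$, send the stored packet if there is one and $i_k\ge i^*$.*
- *Otherwise, empty the waiting place and send the $j(i_k)$-th next arrival.*

*Rules (i) and (ii) are not optimal at any load. Rule (iii) is optimal if and only if $2\lambda^3+\lambda^2\le\lambda+1$.*

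*Proof.* The function $v$ is strictly increasing. By (4), the quantity $C(i_k,j_k)+v(e_{k+1})$ is at least $c(i_k)$ if $N_k=0$, and at least $\min\{c(i_k),h\}$ otherwise. Hence

$$
\mathbb E\big[1-\gamma+qe_k+C(i_k,j_k)\big]\ge\mathbb E v(e_k)-\mathbb E v(e_{k+1}), \tag{5}
$$

with equality for the stated policy.

Since $v$ grows linearly and $e_{k+1}\le N_k$, the sequence $\mathbb E v(e_k)$ is bounded. Summing (5), and using (3) and $\mathbb E X_k\ge1$, gives $\Delta\ge1+\gamma$. Equality holds for the stated policy. That policy is finite-state because its decisions do not depend on $i_k$ once $i_k$ is large.

Under each of the three rules, $\mathbb E X_k$ is bounded. A rule is therefore not optimal if it takes a non-minimizing action with positive frequency. Rule (i) does so because it waits even when $c(i_k)>h$. Rule (ii) does so because it produces $e_{k+1}\ge2$.

Rule (iii) takes only minimizing actions exactly when $c(1)=C(1,1)$, $c(2)=C(2,1)$ and $h\le c(2)$. Under these conditions the equations (4) are linear, and their solution is

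$$
h=q+\frac{q^2}{\lambda},\qquad \gamma=1+\frac1\lambda+q+\lambda q^2-\frac{2(1+\lambda)}{1+\lambda+\lambda^2}. \tag{6}
$$

Here $1+\gamma$ is the M/M/1/2\* average age found in [1]. For these values, the inequality $h\le C(2,1)$ reads

$$
\frac{1+2\lambda}{1+\lambda}\le\frac{2(1+\lambda)}{1+\lambda+\lambda^2},
$$

which is $2\lambda^3+\lambda^2\le\lambda+1$.

Conversely, suppose this inequality holds, and define $(\gamma,h)$ by (6). Then $C(2,1)\ge h>0$, so $\gamma<2q+1/\lambda<q+2/\lambda$. Thus $j(i)=1$ for all $i\ge1$. The three conditions hold, and (6) solves (4). ∎

#### 3) Peak Age

For a clockless policy, the conditional mean of $Z_k+W_{k+1}$ is $j_k/\lambda+qe_{k+1}$. It is at least $1/\lambda$ if $N_k=0$, and at least $\min\{1/\lambda,q\}=q$ otherwise. Rule (iii) attains both bounds. It therefore minimizes the average peak age among clockless policies at every load, with value $2+1/\lambda-q^2$.

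### B. Exponential Service and Finite Memory

#### 1) Preliminary Calculations

We first bound the accuracy with which a chain can produce a delay. Consider a finite continuous-time chain $\xi$ with total jump rates at most $\Lambda$, absorbed almost surely at a time $\tau$. Let $g(x)=\mathbb E_x\tau$, and list its distinct values as $0=g_0<\dots<g_k$. Define

$$
\kappa^*(t)=\max\{g_i-g_{i-1},\,1/\Lambda\}\quad\text{for }g_{i-1}<t\le g_i,
$$

and $\kappa^*(t)=\infty$ for $t>g_k$.

Let $\phi_\varepsilon$ be the convex function equal to $y^2$ for $|y|\le2\varepsilon$, and to $4\varepsilon|y|-4\varepsilon^2$ elsewhere.

**Lemma 1.** *Let $\kappa$ be bounded and measurable with $0\le\kappa\le\kappa^*$, and let $V(t)=\int_0^t\kappa$.*

*(a) We have $\operatorname{Var}_x\tau\ge V(g(x))$. In particular, if $g(x)=g_i$, then*
$$\operatorname{Var}_x\tau\ge\sum_{j\le i}(g_j-g_{j-1})^2\ge g(x)^2/k .$$

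*(b) If $V$ is bounded and $\sup\kappa+1/\Lambda\le\varepsilon$, then for every real $b$,*
$$
\mathbb E_x\phi_\varepsilon(\tau-b)\ge V(g(x))-\varepsilon^{-2}(\sup V)\,\mathbb E_x(\tau-b)^2 .
$$

*Proof.* Fix a transient state $x$ with $g(x)=g_i$. Let $Q(x,y)$ be the jump rates, and put $D_y=g(x)-g(y)$. The equation for mean absorption times gives $\sum_{y\ne x}Q(x,y)D_y=1$.

Let $\delta\ge0$ be the largest of the numbers $g_i-g_j$, $j\le i$, that is less than $1/\Lambda$. We claim that, with $D=D_y$,

$$
V(g(x))-V(g(y))\le D^2+\delta(1/\Lambda-D). \tag{7}
$$

There are three cases.

- If $D\le0$, the left side is nonpositive and the right side is nonnegative.
- If $0<D\le\delta$, the left side is at most $D/\Lambda$. The right side exceeds this by $(D-\delta)(D-1/\Lambda)\ge0$.
- If $D>\delta$, then $D\ge1/\Lambda$. The left side is at most $\delta/\Lambda+(D-\delta)D$, which equals the right side.

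The last term of (7) has a nonpositive sum against the rates. Therefore

$$
\sum_{y\ne x}Q(x,y)\big[V(g(x))-V(g(y))\big]\le\sum_{y\ne x}Q(x,y)D_y^2. \tag{8}
$$

The process $M_t=\min(t,\tau)+g(\xi_t)-b$ is a square-integrable martingale. By (8), $M_t^2+V(g(\xi_t))$ is a submartingale. Taking $b=g(x)$ proves (a).

Under the hypothesis of (b), we may replace $D^2$ by $\min\{D^2,\varepsilon|D|\}$ in (7), and hence in (8). For $D<-\varepsilon$ the first case above still applies. For $D>\varepsilon$ we use

$$V(g(x))-V(g(y))+\delta D\le(\sup\kappa+1/\Lambda)D\le\varepsilon D .$$

If $|M|\le\varepsilon$, convexity gives

$$
\phi_\varepsilon(M-D)-\phi_\varepsilon(M)+D\phi_\varepsilon'(M)\ge\min\{D^2,\varepsilon|D|\}.
$$

Let $\zeta$ be the earlier of $\tau$ and the first time that $|M_t|>\varepsilon$. Then $\phi_\varepsilon(M_t)+V(g(\xi_t))$ is a submartingale up to $\zeta$. Since $\phi_\varepsilon(M_t)$ is a submartingale throughout,

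$$
\mathbb E_x\phi_\varepsilon(M_\tau)\ge\mathbb E_x\phi_\varepsilon(M_\zeta)\ge V(g(x))-(\sup V)\,\mathbb P_x(\zeta<\tau).
$$

Doob's inequality completes the proof. ∎

A *countdown* with parameters $d_1,\dots,d_m>0$ moves from level $j$ to level $j-1$ at rate $1/d_j$. From level $j$, the time to reach level 0 has mean and variance

$$z_j=\sum_{i\le j}d_i,\qquad \sigma_j^2=\sum_{i\le j}d_i^2 .$$

By Lemma 1(a), a countdown can reproduce all the mean delays of any chain, with no more states and no larger variances.

A *counter* with parameters $a_1,\dots,a_{k-1}\in(0,1)$ and $a_k=1$ starts in state 1. It moves from $i$ to $i+1$ at rate $1/a_i-1$. Suppose it runs during a unit exponential service. The probability that the service ends in state $i$, and the conditional mean of $S$ given this, are

$$
\pi_i=a_i\prod_{j<i}(1-a_j),\qquad \theta_i=a_1+\dots+a_i .
$$

The next lemma shows that counters are the best chains for estimating the service time.

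**Lemma 2.** *Let $S$ be unit exponential and independent of a chain $\xi$ with at most $\ell$ states. Put $\theta=\mathbb E[S\mid\xi_S]$. There is a counter with at most $\ell$ states whose conditional mean $\theta'$ satisfies $\mathbb E\psi(\theta')\le\mathbb E\psi(\theta)$ for every concave $\psi$.*

*Proof.* Let $\alpha$ be the initial law and $Q$ the generator. Define the row vectors $P(x)=\mathbb P(\xi_S=x)$ and $L(x)=\mathbb E[S;\xi_S=x]$. Integration by parts gives $P=\alpha+PQ$ and $L=P+LQ$.

For $b\ge0$, the vector $y=L-bP$ therefore satisfies $y=P-b\alpha+yQ$. Sum this identity over the set $\{y>0\}$. The sum of $yQ$ over this set is nonpositive, because positive mass can only leave it and only nonpositive mass can enter. Hence

$$
H(b):=\mathbb E(\theta-b)_+\le\mathbb P(\theta>b).
$$

Let $\theta_1<\dots<\theta_k$ be the values of $\theta$. Put $\theta_0=0$ and $a_i=\theta_i-\theta_{i-1}$. Then $H(0)=1$, and

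$$
H(\theta_i)=H(\theta_{i-1})-a_i\,\mathbb P(\theta>\theta_{i-1})\le(1-a_i)H(\theta_{i-1}).
$$

It follows that $a_i<1$ for $i<k$, that $a_k\le1$, and that $H(\theta_i)\le\prod_{j\le i}(1-a_j)$.

Take the counter with parameters $a_1,\dots,a_{k-1},1$. By memorylessness, $\mathbb E(\theta'-\theta_i)_+=\prod_{j\le i}(1-a_j)$ for $i<k$. Both $H(b)$ and $\mathbb E(\theta'-b)_+$ are linear on each interval $[\theta_{i-1},\theta_i]$, and $H(\theta_k)=0$. So $H(b)\le\mathbb E(\theta'-b)_+$ for all $b\ge0$. The means are equal, so $\theta'$ dominates $\theta$ in convex order. ∎

#### 2) Average Age

**Theorem 2.** *For exponential service with rate 1 and all $\ell,m\ge1$,*

$$
\Delta(\ell,m)=1+\inf\frac{1+\sum_i\pi_i\big[\theta_iz_{j_i}+\tfrac12(z_{j_i}^2+\sigma_{j_i}^2)\big]}{1+\sum_i\pi_iz_{j_i}}. \tag{9}
$$

*The infimum is over counters with $k\le\ell$ states, countdowns with $m$ levels, and integers $m\ge j_1\ge\dots\ge j_k\ge0$ with $j_1\ge1$. In particular, $\Delta(1,m)=2$ and*

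$$
\Delta(2,1)=1+3a\approx1.9666,\qquad\text{where } a^3+3a=1 .
$$

*Proof.* Take any $(\ell,m)$-policy with finite age, at any $\lambda$, and let $\gamma=\mathbb E X^2/(2\mathbb E X)$. By (1), $\Delta\ge1+\gamma$.

Let $z_1<z_2<\cdots$ be the mean idle times from its reachable idle states, and let $z_0=0$. Let $\sigma_j^2$ be the variances of the countdown with these means. Lemma 1(a) gives

$$
0=\mathbb E[X^2/2-\gamma X]\ge1-\gamma+\mathbb E\psi(\theta),\qquad \psi(t)=\min_j\big[(t-\gamma)z_j+\tfrac12(z_j^2+\sigma_j^2)\big].
$$

The function $\psi$ is concave, so Lemma 2 lets us replace $\theta$ by the conditional mean of a counter. Let $j_i$ be the smallest minimizer at $t=\theta_i$, which is nonincreasing in $i$. The ratio in (9) is then at most $\gamma$. If $j_1=0$, this ratio equals 1, which is also the limit of admissible choices as all $d_j\to0$. This proves the lower bound.

For the upper bound, fix the parameters and take $\lambda$ large. A transition of rate $r$ is implemented by making it with probability $r/\lambda$ at each arrival. Run the counter during each service. If the service ends in state $i$ with $j_i\ge1$, start the countdown at level $j_i$, and send the arrival that ends it. In states with $j_i=0$, keep the newest arrival and send it at completion. Then $\mathbb E W\le1/\lambda$, and $W$ is independent of $Z$. As $\lambda\to\infty$, (1) tends to one plus the ratio in (9).

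For $\ell=1$ we have $\theta_1=1$, so the ratio is at least 1. For $(\ell,m)=(2,1)$, a ratio below 1 requires $j_1=1$ and $j_2=0$. The ratio is then

$$\frac{1+a_1d_1(a_1+d_1)}{1+a_1d_1}.$$

For a fixed product $a_1d_1$, it is least when $a_1=d_1=a$. The minimum of $(1+2a^3)/(1+a^2)$ is $3a$, attained where $a^3+3a=1$. ∎

The three-state policy that approaches $\Delta(2,1)$ is a small change to rule (iii). It always replaces a stored packet. It admits an arrival to an idle server with probability $1/(a\lambda)$, and to an empty waiting place with probability $(1-a)/(a\lambda)$. The occupancy of the waiting place then serves as a one-bit estimate of the service time.

### C. General Service and Large Memory

In this subsection, $S$ has a density $f$ that is continuous and positive on $(0,\beta)$. The parameters depend on an index $n\to\infty$, with

$$
\ell/n\to\ell_0,\qquad m/n\to m_0,\qquad\lambda/n\to\lambda_0,\qquad \ell_0,m_0,\lambda_0\in(0,\infty]. \tag{10}
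$$

#### 1) Preliminary Calculations

On $(0,\beta)$, put $F(t)=\mathbb P(S\le t)$ and $G(t)=\mathbb P(t<S\le\beta)$. For a weight $w$, define

$$
J(w;r,s)=\inf\Big\{\int_0^\beta\frac{w(t)}{u(t)}\,dt:\ 0<u\le s,\ \int_0^\beta u(t)\,dt\le r\Big\}.
$$

Here $nu(t)$ represents the rate at which a counter ticks at time $t$. The two constraints come from the arrival rate and from the number of states. The function $J$ is nonincreasing in $r$ and $s$, and $J(w;cr,cs)=J(w;r,s)/c$. It is therefore lower semicontinuous in $(r,s)\in(0,\infty]^2$.

We will apply Lemma 1 with a fixed $K>1/\lambda_0$ and

$$
\kappa=\min\{K/n,\kappa^*\}\ \text{ on }(0,\beta],\qquad\kappa=0\ \text{ beyond }\beta. \tag{11}
$$

Then $nV$ is $K$-Lipschitz and at most $K\beta$. Suppose the chain has at most $k$ transient states and $\Lambda\ge\lambda$. For large $n$, the function $u=1/(n\kappa)$ then satisfies

$$
u\le\Lambda/n,\qquad\int_0^\beta u\le k/n+\beta/K. \tag{12}
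$$

**Lemma 3.** *For each $n$, let $\xi$ be a chain with at most $\ell$ states, total jump rates at most $\lambda$, and any initial law. Let $\theta$ be any real function of its state. Under (10),*

$$
\liminf_{n\to\infty}\ n\int_0^\beta f(t)\,\mathbb E(\theta(\xi_t)-t)^2\,dt\ \ge\ J(G;\ell_0,\lambda_0).
$$

*Proof.* Call the integral $R$. We may assume that $0\le\theta\le\beta$ and, along a subsequence, that $R=O(1/n)$. Fix $K>1/\lambda_0$ and $\eta\in(0,\beta/6)$. Implied constants may depend on both. Since $f$ is bounded below on $[\eta,\beta-\eta]$,

$$
\int_\eta^{\beta-\eta}\mathbb E(\theta(\xi_t)-t)^2dt=O(1/n). \tag{13}
$$

*Step 1: removing late times.* From time $\eta$ on, kill the chain at rate $1+\sqrt n\,\mathbf 1\{\theta\ge\beta-2\eta\}$. Let $\nu(x,t)$ be the probability of being alive and in state $x$ at time $t$. Write

$$\langle h\rangle=\sum_x\int_\eta^\infty h(x,t)\,\nu(x,t)\,dt .$$

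By (13), the expected time in $[\eta,\beta-3\eta]$ with $\theta\ge\beta-2\eta$ is $O(1/n)$. Hence

$$
\sum_x\nu(x,t)=e^{\eta-t}\big(1-O(n^{-1/2})\big)\qquad(\eta\le t\le\beta-3\eta). \tag{14}
$$

Likewise, the expected time in $[\beta-3\eta/2,\beta-\eta]$ with $\theta<\beta-2\eta$ is $O(1/n)$. With probability $1-O(1/n)$, the larger killing rate therefore applies for a time at least $\eta/4$. So $\sum_x\nu(x,t)\le e^{\eta-t}O(1/n)$ for $t\ge\beta-\eta$. Together with (13), this gives

$$
\langle(t-\theta)^2\rangle=O(1/n). \tag{15}
$$

*Step 2: reversing time.* Let $T$ be the subgenerator of the killed chain, and let $\alpha$ be the law of $\xi_\eta$. Put $\bar\nu(x)=\int_\eta^\infty\nu(x,t)\,dt$, so that $\bar\nu T=-\alpha$. On the states with $\bar\nu>0$, define

$$
\hat T(x,y)=\bar\nu(y)T(y,x)/\bar\nu(x).
$$

This is a subgenerator with absorption rates $\alpha(x)/\bar\nu(x)$. Its total rates are at most $\Lambda=\lambda+1+\sqrt n$. From state $x$, its absorption time has density

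$$s\mapsto(\alpha e^{sT})(x)/\bar\nu(x)=\nu(x,\eta+s)/\bar\nu(x).$$

Thus, under $\nu$, the elapsed time $t-\eta$ given the state is an absorption time, and Lemma 1 applies to it.

Let $g(x)$ be its mean, and define $V$ by (11). The conditional mean minimizes squared error, so (15) gives

$$
\langle(t-\eta-g)^2\rangle=O(1/n). \tag{16}
$$

*Step 3: restoring the weight $f$.* Choose a continuous $\chi$ with values in $[0,1]$, supported in $[\eta,\beta-3\eta]$ and equal to 1 on $[2\eta,\beta-4\eta]$. Put $w(t)=\chi(t)f(t)e^{t-\eta}$. Since $\nu(x,t)\le e^{\eta-t}\mathbb P(\xi_t=x)$, we have $R\ge\langle w(t)(t-\theta)^2\rangle$.

Fix $\varepsilon>0$, and note that $\phi_\varepsilon(y)\le\min\{y^2,4\varepsilon|y|\}$. Treating the cases $|t-\theta|\le\sqrt\varepsilon$ and $|t-\theta|>\sqrt\varepsilon$ separately gives

$$
w(\theta)\phi_\varepsilon(t-\theta)\le\big(w(t)+\omega_\varepsilon\big)(t-\theta)^2 .
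$$

Here $\omega_\varepsilon$ is the modulus of continuity of $w$ at $\sqrt\varepsilon$, plus $4\sqrt\varepsilon\max w$. It tends to zero with $\varepsilon$.

Apply Lemma 1(b) in each state, with $b=\theta(x)-\eta$. By (15),

$$
nR\ge n\langle w(\theta)V(g)\rangle-O(\omega_\varepsilon)-O(\varepsilon^{-2}/n).
$$

The functions $w$ and $nV$ are bounded and uniformly continuous, uniformly in $n$. By (14)–(16),

$$
\begin{aligned}
n\langle w(\theta)V(g)\rangle&=n\int\chi(t)f(t)V(t-\eta)\,dt+o(1)\\
&\ge n\int_0^\beta fV-K\eta-K\beta\int_0^\beta(1-\chi)f+o(1).
\end{aligned}
$$

By (12),

$$n\int_0^\beta fV=\int_0^\beta G\,n\kappa\ge J(G;\ \ell/n+\beta/K,\ \Lambda/n).$$

Let $n\to\infty$, $\varepsilon\to0$, $\eta\to0$ and $K\to\infty$, in that order. ∎

#### 2) Average Age

**Theorem 3.** *Let $S$ have a finite second moment and a density that is continuous and positive on $(0,\beta)$. Under (10),*

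$$
n\big(\Delta(\lambda,\ell,m)-\Delta^*\big)\longrightarrow\frac{J(G;\ell_0,\lambda_0)+J(F;m_0,\lambda_0)}{2\bar x}+\frac{\mathbb E\min\{(S-\beta)_+,\bar x\}}{\lambda_0\,\bar x}. \tag{17}
$$

*Proof.* Let $y$ be the state entered at a completion, and let $z=\mathbb E[Z\mid y]$. Given $y$, the idle time is independent of $S$. The right side of (2) is therefore $R_1+R_2+2R_3$, where

$$
R_1=\mathbb E(z-Z^*)^2,\qquad R_2=\mathbb E\operatorname{Var}(Z\mid y),\qquad R_3=\mathbb E[z(S-\beta)_+]+\mathbb E[W(Z+\bar s)].
$$

*Lower bound.* It suffices to consider policies with $\Delta-\Delta^*=O(1/n)$. We have $|\mathbb E X-\bar x|^2\le R_1+R_2$. So (2) implies that $\mathbb E X\to\bar x$ and that each $R_i$ is $O(1/n)$.

For $R_1$, let $\xi$ be the chain of busy states, and put $\theta(x)=\beta-\mathbb E[z\mid\xi_S=x]$. Given $\xi_S$, the state $y$ is independent of $S$. Jensen's inequality gives $R_1\ge\mathbb E[(\theta(\xi_S)-S)^2;S<\beta]$. By Lemma 3,

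$$\liminf nR_1\ge J(G;\ell_0,\lambda_0).$$

For $R_2$, apply Lemma 1(a) to the chain of idle states, with $\Lambda=\lambda$ and $\kappa$ as in (11). Since $z-Z^*\to0$ in $L^2$,

$$
nR_2\ge n\,\mathbb E V(z)=n\,\mathbb E V(Z^*)+o(1)=\int_0^\beta F(t)\,n\kappa(\beta-t)\,dt+o(1).
$$

Using (12) and letting $K\to\infty$ gives $\liminf nR_2\ge J(F;m_0,\lambda_0)$.

For $R_3$, let $N$ be the number of arrivals during the service. Let $B$ be the time from the last of them to the completion, with $B=S$ if $N=0$. Then $\mathbb E B^2\le2/\lambda^2$. The policy sees only the order of events, so

$$\mathbb E[B\mid S,N,y]=S/(N+1).$$

Let $I$ indicate that a stored packet is sent, and use primes for the next cycle. Then $z\ge(1-I)/\lambda$ and $W'\ge IB$. By stationarity, the independence of $S'$, and the Cauchy–Schwarz inequality,

$$
\mathbb E[W(Z+\bar s)]\ge\mathbb E[IB(Z'+\bar s)]\ge\bar x\,\mathbb E[IB]-\frac{\sqrt{2(R_1+R_2)}}{\lambda}.
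$$

It follows that

$$
\lambda R_3\ge\mathbb E\min\Big\{(S-\beta)_+,\ \bar x\,\frac{\lambda S}{N+1}\Big\}-o(1).
$$

Since $\lambda S/(N+1)\to1$ in probability, this proves the lower bound.

*Upper bound.* Choose $u_1$ and $u_2$ nearly optimal for $J(G;\ell_0,\lambda_0)$ and $J(F;m_0,\lambda_0)$. By truncation and approximation, we may take them continuous and positive on $[0,\beta]$, with both constraints strict. We implement rates by randomizing at arrivals, as in Theorem 2.

The busy states are positions $t_0=0<t_1<\cdots$. Each service starts at $t_0$, and the position advances at rate $1/(t_{i+1}-t_i)$. While $t_i<\beta$, the step is $1/(nu_1(t_i))$. After that it is $n^{-1/2}$. The first position beyond $\beta+\bar x$ is absorbing, and in this state the newest arrival is stored.

The idle states form a countdown with $z_{j+1}=z_j+1/(nu_2(\beta-z_j))$, continued until $z_j\ge\beta$. One further idle state admits the next arrival. For large $n$, this is an $(\ell,m)$-policy. At a completion in position $t_i$, it acts as follows.

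- If $t_i<\beta$, it starts the countdown at the least $z_j\ge\beta-t_i$.
- If $t_i\ge\beta$ and the position is not absorbing, it waits for the next arrival.
- In the absorbing position, it sends the stored packet.

Let $U(t)$ be the position obtained by continuing the fine steps forever, with $u_1$ constant beyond $\beta$. Then $z=(\beta-U(S))_++O(1/n)$. The process $U(t)-t$ is a martingale with jumps $O(1/n)$, and

$$
n\,\mathbb E(U(s)-s)^2=\mathbb E\int_0^s\frac{dt}{u_1(U(t))}\longrightarrow\int_0^s\frac{dt}{u_1(t)} .
$$

The left side is at most a constant times $s$.

For fixed $s$, Rosenthal's inequality gives $\mathbb E(U(s)-s)^4=O(n^{-2})$. Dominated convergence then shows that

$$n\,\mathbb E[(U(S)-S)^2;\ U(S)<\beta<S]\to0 .$$

Also $\mathbb E[S;\,U(S)<\beta<S]\to0$. So this event contributes $o(1/n)$ to $R_1$ and to $\mathbb E[z(S-\beta)_+]$. Consequently,

$$
\limsup nR_1\le\int_0^\beta G/u_1,\qquad nR_2\to\int_0^\beta F/u_2 .
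$$

The second limit is that of a Riemann sum for the variance of the countdown.

The times at which the position passes $\beta$ and $\beta+\bar x$ converge in probability to these values. Moreover, $\lambda S/(N+1)\to1$ in $L^1$, because it converges in probability and has mean at most 1. Hence

$$
\lambda\,\mathbb E W\to\mathbb P(S>\beta+\bar x).
$$

Finally, $W$ is independent of $Z$, and $\mathbb E X\to\bar x$. Thus

$$
nR_3\to\lambda_0^{-1}\Big(\mathbb E[S-\beta;\ \beta<S<\beta+\bar x]+\bar x\,\mathbb P(S>\beta+\bar x)\Big).
$$

Substituting these limits in (2) completes the proof. ∎

Two cases of (17) have closed forms. If $\ell$ and $m$ grow proportionally and $\lambda/\ell\to\infty$, the Cauchy–Schwarz inequality gives

$$
\Delta(\lambda,\ell,m)-\Delta^*\sim\frac1{2\bar x}\left[\frac1\ell\Big(\int_0^\beta\sqrt G\Big)^2+\frac1m\Big(\int_0^\beta\sqrt F\Big)^2\right]. \tag{18}
$$

The optimal tick rates are then proportional to $\sqrt G$ and $\sqrt F$. The counter slows down as the service proceeds, and the countdown speeds up as it nears its end.

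If instead $\lambda\to\infty$ with $\ell,m\ge\beta\lambda$, more memory gives no first-order gain, and

$$
\Delta(\lambda,\ell,m)-\Delta^*\sim\frac{\beta F(\beta)+2\,\mathbb E\min\{(S-\beta)_+,\bar x\}}{2\bar x\,\lambda}. \tag{19}
$$

### D. Worst-Case Service

**Theorem 4.** *For every $m\ge1$ and $\ell\ge m+1$,*

$$
\sup_S\frac{\Delta(\ell,m)}{\Delta^*}=\sqrt{1+\frac1m},
$$

*where the supremum is over all laws of $S>0$ with a finite second moment.*

*Proof.* Put $\gamma=\beta\sqrt{1+1/m}$. At the start of each service, start a timer $\tau$ made of $m$ exponential phases, each of mean $\gamma/(m+1)$. If it expires while the server is idle, send the arrival that ends it. If it expires during the service, keep the newest arrival and send it at completion.

This policy uses $m+1$ busy states and $m$ idle states, and $X=\max(S,\tau)$. Hence

$$
\mathbb E(X-\gamma)^2\le\mathbb E(S-\gamma)_+^2+\mathbb E(\tau-\gamma)^2\le\beta^2+\frac{\gamma^2}{m+1}=\gamma^2 .
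$$

This says that $\mathbb E X^2/(2\mathbb E X)\le\gamma$. Also, $\mathbb E W\le1/\lambda$ and $W$ is independent of $Z$. Letting $\lambda\to\infty$ gives

$$\Delta(\ell,m)\le\bar s+\gamma\le\sqrt{1+1/m}\;\Delta^* .$$

For the converse, take service laws with $\mathbb E S^2=1$ and $\bar s\to0$. Then $\beta\le1$, so $\Delta^*\le1+\bar s$. For any $(\ell,m)$-policy with finite age, Lemma 1(a) gives $\mathbb E Z^2\ge(1+1/m)(\mathbb E Z)^2$. By (1),

$$
\Delta\ge\inf_{b\ge0}\frac{1+(1+1/m)b^2}{2(\bar s+b)}.
$$

The right side tends to $\sqrt{1+1/m}$ as $\bar s\to0$. ∎

## V. Numerical Results

We take exponential service with $\mu=1$, so that $\beta\approx0.9012$ and $\bar x\approx1.3073$. The table compares the formulas of [1] with the solution of (4).

| $\rho$ | Rule (i) | Rule (iii) | Best clockless | $i^*$ | $j(1),j(2),\dots$ |
|---|---|---|---|---|---|
| 1 | 2.500 | 2.417 | 2.400 | 3 | 1, 1, … |
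| 2 | 2.167 | 2.198 | 2.114 | 5 | 1, 1, … |
| 3 | 2.083 | 2.155 | 2.040 | 7 | 2, 1, 1, … |
| 5 | 2.033 | 2.118 | 1.985 | 12 | 4, 3, 2, 1, 1, … |

At $\rho=5$, the optimal policy is already below the limit 2 of rules (i) and (iii).

The policy of Theorem 1 is finite-state, so (19) applies to it. Its average age is about $1.9012+0.431/\rho$ for large $\rho$. This approximation gives $1.987$ at $\rho=5$.

When memory is the scarce resource, (18) gives a loss of about $0.067/\ell+0.097/m$. Dividing a large number $M$ of states optimally between busy and idle periods leaves a loss of about $0.33/M$.

## VI. Final Remarks

For exponential service, the replacement rule of [1] is the best clockless policy for average age up to a load of about $0.83$, and for average peak age at every load. At higher loads, the source can do better by counting the arrivals that it discards.

For the service laws of Theorem 3, counting recovers the full benefit of a clock in the limit. Even with unlimited arrivals, however, the loss decreases only as the inverse of the number of states.

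Two questions remain open here. We know the exact optimum for exponential service when either the memory or the arrival rate is unrestricted, but only its first-order behavior when both are limited. We have also excluded preemption and dummy transmissions. Dummy transmissions would let a policy use the server itself as a timer.
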